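# Learning Counterfactual Outcomes Without Rank Preservation: Guaranteed Gains over the CATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual inference predicts an individual's unobserved outcome from the covariates and the factual outcome. Wu et al. do so under rank preservation, and report a smaller individual-level error than methods that estimate the conditional average treatment effect (CATE). We ask how much of this advantage survives when nothing is assumed about the dependence between the potential outcomes. We first show that the rank-preserving predictor can have nearly four times the squared error of the true CATE, and we characterize the copulas under which it never loses. We then show that the CATE is nevertheless inadmissible: unless the two outcome distributions differ only by a shift, a single identifiable predictor beats it under every joint distribution. The largest gain that can be guaranteed is a two-sided weak transport cost. Our main theorem shows that, for a fixed propensity score, an isotonic regression of the quantile treatment effect attains this gain up to a factor $O(\log^2 k)$, where $k-1$ is the number of times the quantile treatment effect crosses the CATE. A construction based on Gray codes shows that this order is sharp.

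## 1 Introduction

The CATE is the best prediction of an individual's treatment effect that can be made from covariates. Once treatment has been given, the factual outcome is also known, and one would like to use it. The difficulty is that its relation to the missing outcome is never observed.

Existing methods supply this relation by assumption. Wu et al. [1] assume that an individual has the same conditional rank under both treatments, and learn the counterfactual outcome from a convex loss. Other work specifies a cross-world correlation [2] or a degree of rank stickiness [3].

Wu et al. evaluate their method by an individual-level version of the precision in estimation of heterogeneous effects (PEHE), averaged over treated and untreated individuals. They find that it outperforms CATE learners, including in a simulation designed to violate rank preservation. As described, however, that simulation changes only the covariate coefficients, so ranks are still preserved given the covariates. This leaves a basic question open: *how much is the factual outcome worth when the dependence between the potential outcomes is arbitrary?*

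One might expect it to be worth nothing, since an adversary may choose the dependence after seeing the predictor. This is true only when the treatment shifts the outcome distribution without otherwise changing it. Our contributions are as follows.

1. We determine exactly when the rank-preserving predictor is no worse than the CATE for all outcome distributions, and how much it can lose (Section 3).
2. We show that the CATE is inadmissible outside the shift case. We identify the largest guaranteed gain and the unique predictor attaining it, in closed form for binary and location–scale outcomes (Section 4).
3. We give an explicit, stable predictor for arbitrary outcome distributions. We prove that it is optimal up to a squared logarithm, and that this factor cannot be improved (Section 5).

## 2 Problem Formulation

**Setting.** Let $X\in\{0,1\}$ be the treatment, $Z$ the covariates, $(Y_0,Y_1)$ the potential outcomes and $Y=Y_X$ the factual outcome. All statements are conditional on a fixed value $Z=z$, which we suppress. Write $p_x=\mathbb P(X=x)$, and let $P_x$, $q_x$ and $\sigma_x^2$ be the law, quantile function and variance of $Y_x$.

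**Assumption 2.1.** $(Y_0,Y_1)$ is independent of $X$ given $Z$, $0<p_x<1$, and $0<\sigma_x<\infty$.

This assumption is in force throughout. It identifies $P_0$ and $P_1$, and every coupling $\pi$ of these two laws is compatible with the data. The *comonotone* coupling is the law of $(q_0(U),q_1(U))$ for $U$ uniform on $(0,1)$.

To simplify formulas, we subtract from each $Y_x$ its mean. Then
$$D=Y_1-Y_0\qquad\text{and}\qquad \Delta=q_1-q_0$$
are the individual effect and the quantile treatment effect, each minus the CATE. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and we put
$$W=\|\Delta\|^2 .$$
Thus $W=0$ exactly when the original outcome laws differ by a shift.

**Predictors.** A predictor is a pair $h=(h_0,h_1)$ with $h_x\in L^2(P_x)$. For an individual with evidence $(X,Y)=(x,y)$, it predicts that the effect is the CATE plus $h_x(y)$. Since $y$ is observed, this is the same as predicting the counterfactual outcome. The individual-level PEHE of [1] is
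$$R_\pi(h)=\sum_{x=0,1}p_x\,\mathbb E_\pi\big[(D-h_x(Y_x))^2\big].$$
The predictor $h=0$ is the true CATE.

**Guaranteed Gain.** The gain of $h$ over the CATE is $G_\pi(h)=R_\pi(0)-R_\pi(h)$. Our object of study is
$$V=\sup_h\ \inf_\pi\ G_\pi(h).$$
Let $e^\pi_x(y)=\mathbb E_\pi[D\mid Y_x=y]$, and let $\langle h,h'\rangle_p=\sum_xp_x\int h_xh'_x\,dP_x$. Expanding the square gives
$$G_\pi(h)=2\langle h,e^\pi\rangle_p-\|h\|_p^2 .\tag{1}$$

## 3 Analysis of Existing Methods

In this section $P_0$ and $P_1$ have no atoms, and $U_x$ denotes the rank of $Y_x$, so that $Y_x=q_x(U_x)$. The population target of the ideal loss in [1] is the *rank-preserving predictor*
$$h^{\rm rp}_x(Y_x)=\Delta(U_x).$$
If $U_0=U_1$, it has no error and its gain is $W$.

### 3.1 When the Rank-Preserving Predictor Wins

For a copula, that is, a law of $(U_0,U_1)$, define $B(f,g)=\mathbb E[f(U_0)g(U_1)]$ on $L^2(0,1)$.

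**Theorem 3.1.** *Fix the copula and the propensity score. Then $G_\pi(h^{\rm rp})\ge0$ for all atomless marginals if and only if one of the following holds:*

*(i) $U_0=U_1$ almost surely;*

*(ii) $p_0=p_1$, and $B$ is symmetric and positive semidefinite.*

*In both cases $G_\pi(h^{\rm rp})=B(\Delta,\Delta)$.*

See Appendix A for proofs. The condition on $B$ is known as positive definite dependence [4]. It holds whenever the two ranks are conditionally i.i.d. given a latent trait, as in a Gaussian copula with nonnegative correlation. A balanced experiment therefore tolerates large violations of rank preservation. At any other propensity score, every violation makes the method lose for some marginals.

### 3.2 How Much It Can Lose

**Proposition 3.2.** *We always have $R_\pi(h^{\rm rp})\le4R_\pi(0)$. For every propensity score, there are examples in which the ratio tends to $4$ while Kendall's coefficient of $(Y_0,Y_1)$ tends to $1$.*

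Thus no lower bound on Kendall's coefficient, short of the value $1$ assumed in [1], protects the method.

## 4 Identification of the Guaranteed Gain

### 4.1 The Optimal Predictor

**Theorem 4.1.** *The guaranteed gain is*
$$V=\min_\pi\Big\{p_0\,\big\|\mathbb E_\pi[Y_1\mid Y_0]-Y_0\big\|^2+p_1\,\big\|Y_1-\mathbb E_\pi[Y_0\mid Y_1]\big\|^2\Big\}\le W.\tag{2}$$
*Exactly one predictor satisfies $G_\pi(h)\ge V$ for all $\pi$. It is $h^*=e^{\pi^*}$, where $\pi^*$ is any minimizer in (2).*

Both $V$ and $h^*$ depend only on $(P_0,P_1,p_1)$, so they are identifiable. Each term of (2), minimized alone, is a barycentric weak transport cost [5]. Here one coupling has to serve both terms.

### 4.2 Inadmissibility of the CATE

Let $r_+=\langle q_0,q_1\rangle/(\sigma_0\sigma_1)\in(0,1]$ be the largest correlation compatible with the marginals. Define
$$h^r_0(y)=\Big(\frac{r\sigma_1}{\sigma_0}-1\Big)y,\qquad h^r_1(y)=\Big(1-\frac{r\sigma_0}{\sigma_1}\Big)y,\qquad r^*=\min\Big\{r_+,\ \frac{\sigma_0\sigma_1}{p_1\sigma_0^2+p_0\sigma_1^2}\Big\}.$$
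The predictor $h^r$ imputes the missing outcome by linear regression, as if the cross-world correlation were $r$.

**Theorem 4.2.** *For every coupling $\pi$,*
$$G_\pi(h^{r^*})\ \ge\ V_{\rm lin}:=p_0(\sigma_0-r^*\sigma_1)^2+p_1(\sigma_1-r^*\sigma_0)^2 ,$$
*and $V_{\rm lin}>0$ whenever $W>0$. If $W=0$, every $h\ne0$ loses to the CATE under some coupling.*

*If both marginals have two support points, or if $q_1$ is a multiple of $q_0$, then $V=V_{\rm lin}$ and $h^*=h^{r^*}$.*

The last case includes the heteroscedastic noise models of [1]. In that case a balanced design gives
$$V=\frac{(\sigma_1^2-\sigma_0^2)^2}{2(\sigma_0^2+\sigma_1^2)}\ \ge\ \frac W2 .$$
At least half of the gain promised by rank preservation is then available without it. For a general design in the same model, $r^*=1$ exactly when $\sigma_1/\sigma_0$ lies between $1$ and $p_1/p_0$. In that range the rank-preserving predictor is itself $h^*$.

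## 5 Counterfactual Learning

### 5.1 Limitations of the Linear Predictor

The linear predictor makes little use of changes in shape. If $\sigma_0=\sigma_1=\sigma$, then $V_{\rm lin}=W^2/(4\sigma^2)$, which is of fourth order in $\Delta$. On the other hand, computing $h^*$ requires an optimization over all couplings. We therefore look for an explicit predictor that is nearly optimal for all marginals.

### 5.2 The Isotonic Predictor

Let $\eta_1$ be the $L^2$ projection of $\Delta$ onto the nondecreasing functions, and $\eta_0$ its projection onto the nonincreasing functions. Put
$$I_x=\|\eta_x\|^2,\qquad I=I_0+I_1,\qquad V_{\rm iso}=p_0I_0+p_1I_1 .$$
The *isotonic predictor* is defined by
$$h^{\rm iso}_x(q_x(u))=\eta_x(u).$$
Like the rank-preserving predictor, it reads off an effect at the individual's rank. It uses the increasing fit of $\Delta$ for the treated and the decreasing fit for the untreated. These projections are known to solve the two one-sided transport problems, with $I_x=\min_\pi\|e_x^\pi\|^2$ [6–8].

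**Proposition 5.1 (Validity).** *The functions $h^{\rm iso}_x$ are well defined and can be taken $1$-Lipschitz on $\mathbb R$. For every $\pi$ and each $x$,*
$$\mathbb E_\pi\big[(D-h^{\rm iso}_x(Y_x))^2\big]\le\mathbb E_\pi[D^2]-I_x ,$$
*with equality for the comonotone coupling. Hence $\inf_\pi G_\pi(h^{\rm iso})=V_{\rm iso}$.*

To learn this predictor, apply the same construction to estimates of the two outcome laws. For example, one can use the kernel and inverse propensity weights of [1], normalized within each arm. The computation consists of a sort and two isotonic regressions.

**Proposition 5.2 (Stability).** *Suppose that the estimated laws are within $2$-Wasserstein distances $\epsilon_0,\epsilon_1$ of the true laws, both before centering. Let $\hat h$ be the resulting predictor, including its estimate of the CATE. For a new individual and every $\pi$,*
$$\sqrt{R_\pi(\hat h)}\le\sqrt{R_\pi(0)-V_{\rm iso}}+2(\epsilon_0+\epsilon_1).$$

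### 5.3 Near-Optimality

Let $k\le\infty$ be the least number of intervals that partition $(0,1)$ so that, on each one, $\Delta\ge0$ almost everywhere or $\Delta\le0$ almost everywhere. When $W>0$, we have $0<I\le W$ (Lemma B.1). The following is our main result.

**Theorem 5.3 (Near-Optimality).** *There is a universal constant $C$ such that, whenever $W>0$,*
$$V_{\rm iso}\ \le\ V\ \le\ C\,I\,\log^2\!\big(2\min\{k,\,W/I\}\big).$$
*In particular,*
$$V\le\frac{C\log^2(2k)}{\min\{p_0,p_1\}}\,V_{\rm iso}.$$

The theorem needs no density, no smoothness and no moments beyond the second. With a bounded number of crossings and fixed overlap, it determines $V$ up to a constant factor. For outcomes with $K$ possible values we have $k\le2K-1$. The bound in terms of $W/I$ applies even when there are infinitely many crossings.

An adversary can reduce $\|e_0^\pi\|^2$ to $I_0$ with one coupling, and $\|e_1^\pi\|^2$ to $I_1$ with another. The theorem says that a single coupling makes their sum nearly as small as $I_0+I_1$. The proof uses a triangle inequality to pass to infinitesimal effects. There, optimality against cyclic exchanges of three individuals forces the dual variable to have only logarithmic variation.

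**Theorem 5.4 (Sharpness).** *For every integer $L\ge1$ there are finitely supported marginals with $\max\{k,W/I\}\le4^L$ such that, for every propensity score,*
$$V\ge\frac{\min\{p_0,p_1\}}{640}\,I\,L^2 .$$

So the squared logarithm is the exact worst-case order, both in $k$ and in $W/I$. In particular, treating the two arms jointly can guarantee an unboundedly larger gain than treating them separately. See Appendix B for proofs.

## 6 An Exact Example

Take the conditional marginals from the simulation of [1] with $\alpha=3$, so that $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(0,9)$, at a covariate value with $p_1=1/2$. Allow any coupling, and let $r$ be its correlation. All four predictors below are linear, so their errors depend only on $r$.

| Predictor | PEHE | $r=-1$ | $r=0$ | $r=0.6$ | $r=1$ | Worst-case gain |
|---|---|---|---|---|---|---|
| True CATE | $10-6r$ | 16 | 10 | 6.4 | 4 | 0 |
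| Rank-preserving | $10-10r$ | 20 | 10 | 4 | 0 | $-4$ |
| Isotonic | $6-4r$ | 10 | 6 | 3.6 | 2 | 2 |
| Optimal $h^*$ | $6.8-6r$ | 12.8 | 6.8 | 3.2 | 0.8 | 3.2 |

Rank preservation promises a gain of $W=4$. The predictor $h^*$ delivers 80% of it under every coupling.

## 7 Related Work

**Counterfactual Prediction.** Quantile matching is learned by quantile regression in [9], by a convex loss in [1], and by a doubly robust loss in [10]. Liang [3] relaxes rank preservation through entropic transport. The closest work is Bodik [2], who uses predictors of the form $h^r$ with $r$ supplied by the analyst, and proves consistency in a correctly specified Gaussian model. Theorem 4.2 selects $r$ from the observed distribution and gives a guarantee for all couplings.

**Partial Identification.** The marginals are known to bound the variance of the individual effect from below [11, 12], and the comonotone coupling gives conservative values of such parameters [13]. Kaji and Cao [14] bound average effects within rank subgroups by integrals of quantile functions. Their rearrangement argument is also the inequality behind Proposition 5.1. The identity $\mathrm{Cov}(D,Y_0+Y_1)=\sigma_1^2-\sigma_0^2$, which explains the constant gain of $h^*$ in Section 6, goes back to Pitman [15] and Morgan [16].

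**Maximin Prediction and Weak Transport.** Theorem 4.1 applies the principle of Meinshausen and Bühlmann [17] that worst-case explained variance is maximized at a point of minimum norm. One-sided barycentric costs were introduced in [5]. Their solution on the line and its Lipschitz property are due to [6–8], and we reprove the parts that we use. To our knowledge, the two-sided cost (2) has not previously been compared with the one-sided costs. The interpolation step in Lemma B.3 is in the spirit of Brezis and Gallouët [18].

## 8 Conclusion

The factual outcome improves on the CATE without any assumption on the dependence between the potential outcomes, unless the outcome laws differ only by a shift. Two isotonic regressions recover the best guaranteed improvement up to a sharp logarithmic factor.

The guarantees concern expected squared error, and do not imply an improvement for each individual. The optimal predictor may also trade error between the arms, whereas the isotonic predictor is no worse than the CATE in either arm. We have not optimized the constant in Theorem 5.3, and our stability bound covers only the isotonic predictor.

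## Appendix A Proofs in Sections 3 and 4

We use two standard facts.

- **Rearrangement.** Among square-integrable pairs with given marginals, the comonotone pair maximizes the expected product.
- **Projection.** If $v^*$ is the point of minimum norm in a closed convex subset of a Hilbert space, then $\langle v^*,v\rangle\ge\|v^*\|^2$ for all $v$ in that set.

**Proof of Theorem 3.1.** Put $\mathcal E(f,g)=\langle f,g\rangle-B(f,g)$. The error of $h^{\rm rp}$ is $q_1(U_1)-q_1(U_0)$ for an untreated individual and $q_0(U_1)-q_0(U_0)$ for a treated one. Hence
$$R_\pi(h^{\rm rp})=2p_0\mathcal E(q_1,q_1)+2p_1\mathcal E(q_0,q_0),\qquad R_\pi(0)=W+2\mathcal E(q_0,q_1),$$
and so
$$G_\pi(h^{\rm rp})=W+2p_1\mathcal E(q_0,\Delta)-2p_0\mathcal E(\Delta,q_1).\tag{3}$$
Under (i), $\mathcal E=0$ and the gain is $W=B(\Delta,\Delta)$. Under (ii), the gain is $W-\mathcal E(\Delta,\Delta)=B(\Delta,\Delta)\ge0$.

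Conversely, suppose that (3) is always nonnegative. Let $f,g$ be Lipschitz with mean zero and $f'\ge1$. For large $M$, the functions $q_0=Mf$ and $q_1=Mf\pm g$ are strictly increasing, and (3) equals
$$\pm2M\{p_1\mathcal E(f,g)-p_0\mathcal E(g,f)\}+O(1).$$
Therefore $p_1\mathcal E(f,g)=p_0\mathcal E(g,f)$. Every mean-zero Lipschitz function is a difference of two such $f$. Since $\mathcal E$ is continuous and vanishes when either argument is constant, the identity holds on all of $L^2$.

If $p_0\ne p_1$, take $f(u)=g(u)=u$ to get $\mathbb E(U_0-U_1)^2=2\mathcal E(f,f)=0$. If $p_0=p_1$, then $B$ is symmetric, and (3) gives $B(g,g)\ge0$ for mean-zero Lipschitz $g$. Density and the identity $B(g+c,g+c)=B(g,g)+c^2$ give (ii). ∎

**Proof of Proposition 3.2.** Rearrangement gives $W\le\|D\|^2$. Hence $\|D-\Delta(U_x)\|\le2\|D\|$, which proves the bound.

For sharpness, divide $(0,1)$ into $2n$ equal cells, numbered $j=0,\dots,2n-1$. On cell $j$ let $q_0=2\lfloor j/2\rfloor+1$ and $q_1=2\lceil j/2\rceil$, and subtract their common mean. Then $\Delta=-1$ on even cells and $\Delta=1$ on odd cells. Obtain $U_1$ from $U_0$ by translating the cells along the cycle
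$$0\to2\to\cdots\to2n-2\to2n-1\to2n-3\to\cdots\to1\to0 .$$
Then $|D|=1$. Unless $U_0$ lies in cell $1$ or $2n-2$, we have $\Delta(U_0)=\Delta(U_1)=-D$. The ratio of the two errors is therefore at least $4(1-1/n)$.

Since $|U_1-U_0|\le1/n$, two independent individuals are discordant with probability at most $4/n$. Finally, add $\epsilon(u-1/2)$ to both quantile functions. This removes the atoms, leaves $\Delta$ unchanged and changes $D$ by at most $\epsilon$. Let $\epsilon\to0$ and $n\to\infty$. ∎

**Proof of Theorem 4.1.** The map $\pi\mapsto e^\pi$ is affine, so its range is convex. Let $h^*$ be the point of minimum $\|\cdot\|_p$-norm in the closure of the range, and choose $\pi_n$ with $e^{\pi_n}\to h^*$.

The couplings are tight, so a subsequence converges weakly to a coupling $\pi^*$. For bounded continuous $f$, uniform integrability gives $\mathbb E_{\pi_n}[Df(Y_x)]\to\mathbb E_{\pi^*}[Df(Y_x)]$ along this subsequence. Thus $h^*=e^{\pi^*}$, and the minimum in (2) is attained with value $\|h^*\|_p^2$. Every minimizer gives the same $h^*$, because the point of minimum norm is unique.

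By (1) and the projection inequality, $G_\pi(h^*)\ge\|h^*\|_p^2$ for all $\pi$. For any $h$,
$$G_{\pi^*}(h)=\|h^*\|_p^2-\|h-h^*\|_p^2 .$$
This proves the formula for $V$ and the uniqueness of $h^*$. Jensen's inequality for the comonotone coupling gives $V\le W$. ∎

**Proof of Theorem 4.2.** Let $\pi$ have correlation $r$. By rearrangement, $r\le r_+$. The orthogonal projection of $e^\pi$ onto pairs of linear functions is $h^r$, and
$$\|h^r\|_p^2=p_0(\sigma_0-r\sigma_1)^2+p_1(\sigma_1-r\sigma_0)^2 .$$
Over $r\le r_+$, this quadratic is minimized at $r^*$. The set $\{h^r:r\le r_+\}$ is closed and convex, so
$$\langle h^{r^*},e^\pi\rangle_p=\langle h^{r^*},h^r\rangle_p\ge\|h^{r^*}\|_p^2=V_{\rm lin}.$$
The first claim follows from (1).

If $V_{\rm lin}=0$, then $r^*=r_+=1$ and $\sigma_0=\sigma_1$, so $W=\sigma_0^2+\sigma_1^2-2r_+\sigma_0\sigma_1=0$. If $W=0$, the comonotone coupling has $D=0$ and gives the gain $-\|h\|_p^2$.

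In the two special cases, both regressions are linear under the comonotone coupling. Mix this coupling, with weight $r^*/r_+$, with the independent coupling. The mixture has linear regressions and correlation $r^*$, so $e^\pi=h^{r^*}$. Theorem 4.1 now gives $V=V_{\rm lin}$ and $h^*=h^{r^*}$. ∎

## Appendix B Proofs in Section 5

Throughout, $C$ is a universal constant that may change from line to line.

### B.1 The Isotonic Predictor

Because $\eta_x$ is a projection onto a closed convex cone,
$$\langle\Delta,\eta_x\rangle=I_x,\qquad\langle\Delta,f\rangle\le\langle\eta_x,f\rangle\quad\text{for every }f\text{ in that cone}.\tag{4}$$
If $\Delta$ is constant on each of $n$ equal cells, then so is $\eta_x$. Indeed, averaging over cells preserves monotonicity and does not increase the distance to $\Delta$. Define
$$\Phi(u)=\int_0^u\Delta,\qquad\Psi(u)=\int_0^u(\eta_0-\eta_1).$$

**Lemma B.1.**

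*(a) The functions $q_1-\eta_1$ and $q_0+\eta_0$ are nondecreasing.*

*(b) $\Psi$ is concave, $\Psi(0)=\Psi(1)=0$, $|\Phi|\le\Psi$, and $\|\Psi'\|^2\le2I$.*

*(c) $I\le W$, and $I=0$ only if $W=0$.*

*Proof.* (a) First suppose that $q_0,q_1$ are constant on $n$ equal cells, and index functions by cells. If $\eta_1(i)<\eta_1(i+1)$, we may slightly raise $\eta_1(i)$ or lower $\eta_1(i+1)$ without losing monotonicity. Optimality therefore gives $\Delta(i)\le\eta_1(i)$ and $\Delta(i+1)\ge\eta_1(i+1)$. Hence
$$\eta_1(i+1)-\eta_1(i)\le\Delta(i+1)-\Delta(i)\le q_1(i+1)-q_1(i).$$
So $q_1-\eta_1$ is nondecreasing. The general case follows by $L^2$ approximation, since the projection is continuous and the cone is closed. Exchanging the arms gives the second claim.

(b) Taking $f=\pm1$ in (4) shows that $\eta_0$ and $\eta_1$ have mean zero. Taking $f=\mp\mathbb 1_{(0,u)}$ gives
$$\int_0^u\eta_1\le\Phi(u)\le\int_0^u\eta_0 .$$
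The left side is nonpositive and the right side is nonnegative, so $|\Phi|\le\Psi$. The other claims follow from $\Psi'=\eta_0-\eta_1$.

(c) The functions $\eta_0,\eta_1$ have mean zero and opposite monotonicity, so $\langle\eta_0,\eta_1\rangle\le0$. By (4), $0\le\|\Delta-\eta_0-\eta_1\|^2\le W-I$. If $I=0$, then $\Phi=0$ by (b). ∎

**Proof of Proposition 5.1.** Take left-continuous versions. By Lemma B.1(a), $|\eta_x(v)-\eta_x(u)|\le|q_x(v)-q_x(u)|$. So $h^{\rm iso}_x$ is well defined, monotone and $1$-Lipschitz on the range of $q_x$. Extend it to $\mathbb R$ by continuity, linear interpolation and constants.

Both $h_1^{\rm iso}$ and $-h_0^{\rm iso}$ are nondecreasing. By rearrangement, the comonotone coupling maximizes $\mathbb E[Y_0h_1^{\rm iso}(Y_1)]$ and minimizes $\mathbb E[Y_1h_0^{\rm iso}(Y_0)]$. Therefore
$$\mathbb E_\pi[D\,h_x^{\rm iso}(Y_x)]\ge\langle\Delta,\eta_x\rangle=I_x,$$
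with equality for that coupling. Expand the square and use $\|h_x^{\rm iso}(Y_x)\|^2=I_x$. ∎

**Proof of Proposition 5.2.** In this proof the quantile functions are uncentered, so that $\|\hat q_x-q_x\|\le\epsilon_x$. Let $g_x(y)$ and $\hat g_x(y)$ be the full effects predicted from the true and the estimated laws.

Isotonic projection commutes with adding constants. Hence $g_x\circ q_x$ and $\hat g_x\circ\hat q_x$ are the projections of $q_1-q_0$ and $\hat q_1-\hat q_0$ onto the same cone. Projections are nonexpansive and $\hat g_x$ is $1$-Lipschitz, so
$$\|\hat g_x\circ q_x-g_x\circ q_x\|\le\epsilon_x+\|\hat g_x\circ\hat q_x-g_x\circ q_x\|\le2(\epsilon_0+\epsilon_1).$$
Minkowski's inequality and Proposition 5.1 finish the proof. ∎

### B.2 Proof of Theorem 5.3

For centered laws with finite variance, define
$$\rho(P_0,P_1)=\inf_\pi\big(\|e_0^\pi\|^2+\|e_1^\pi\|^2\big)^{1/2}.$$
By Theorem 4.1,
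$$\min\{p_0,p_1\}\,\rho^2\le V\le\rho^2.\tag{5}$$

**Lemma B.2.** *The function $\rho$ is symmetric, satisfies the triangle inequality, and obeys $\rho(P_0,P_1)\le\sqrt2\,\|q_1-q_0\|$.*

*Proof.* Symmetry is clear, and the last bound follows from the comonotone coupling. Given couplings of $(Y_0,Y')$ and $(Y',Y_1)$, glue them so that $Y_0$ and $Y_1$ are independent given $Y'$. Then
$$\begin{aligned}
\mathbb E[D\mid Y_0]&=\mathbb E[Y'-Y_0\mid Y_0]+\mathbb E\big[\,\mathbb E[Y_1-Y'\mid Y']\mid Y_0\big],\\
\mathbb E[D\mid Y_1]&=\mathbb E\big[\,\mathbb E[Y'-Y_0\mid Y']\mid Y_1\big]+\mathbb E[Y_1-Y'\mid Y_1].
\end{aligned}$$
Conditional expectation contracts $L^2$. So the pair of first terms has norm at most the cost of the first coupling, and the pair of second terms has norm at most the cost of the second. Apply Minkowski's inequality and take infima. ∎

The next lemma is the source of the logarithm.

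**Lemma B.3.** *Let $s,d$ be right-continuous step functions on $(0,1)$ with finitely many steps, with $d$ nondecreasing and $\|s\|^2+\|d\|^2\le2$. Suppose that, for all $u<v<w$,*
$$\operatorname{dist}\big(s(v),\ \operatorname{conv}\{s(u),s(w)\}\big)\le2\{d(w)-d(u)\}.\tag{6}$$
*If $W>0$, then*
$$\langle\Delta,s\rangle\le C\sqrt I\,\log\big(2\min\{k,W/I\}\big).$$

*Proof.* **Step 1: variation along finitely many points.** By (6),
$$|s(v)-s(u)|+|s(w)-s(v)|\le|s(w)-s(u)|+4\{d(w)-d(u)\}.$$
Let $v_0<\dots<v_N$ with $N\le2^\ell$. Splitting at the middle index and using induction on $\ell$ gives
$$\sum_{i=1}^N|s(v_i)-s(v_{i-1})|\le|s(v_N)-s(v_0)|+4\ell\,\{d(v_N)-d(v_0)\}.\tag{7}$$

**Step 2: localization.** Partition $(0,1)$ into the blocks $[2^{-m-1},2^{-m})$ and $[1-2^{-m},1-2^{-m-1})$, $m\ge1$. For a block $J$, put
$$A_J=\sup_J|s|+\sup_Jd-\inf_Jd,\qquad\Phi_J=\sup_J|\Phi|.$$
We claim that
$$\sum_J|J|A_J^2\le C,\qquad\sum_J\frac{\Phi_J^2}{|J|}\le CI.\tag{8}$$

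Let $F=|s|+|d|$, and let $J^-,J^+$ be the blocks adjacent to $J$ on the left and right. Each has length at least $|J|/2$. For $u\in J^-$ and $w\in J^+$, (6) gives $A_J\le3\{F(u)+F(w)\}$. Squaring and averaging over $u$ and $w$ yields
$$|J|A_J^2\le36\int_{J^-\cup J^+}F^2 .$$
Summing over $J$ proves the first bound.

For the second bound, let $J\subset(0,1/2)$. By concavity, $\Psi(u)/u$ is nonincreasing and $\Psi(u)/(1-u)$ is nondecreasing. Hence $\Psi(u)\le2\Psi(v)$ for all $u,v\in J$. Since $v\le2|J|$ on $J$,
$$\frac{\Phi_J^2}{|J|}\le16\int_J\frac{\Psi(v)^2}{v^2}\,dv .$$
Hardy's inequality gives $\int_0^1\Psi(v)^2v^{-2}dv\le4\|\Psi'\|^2\le8I$. The right half of the interval is symmetric, and (8) follows.

**Step 3: a bound on one block.** Let $N\ge1$. Partition $J$ into at most $N+1$ intervals. On each interval, let $\tilde s$ be constant and equal to a value that $s$ takes there. By (7), the variation of $\tilde s$ on $J$ is at most $6A_J\log_2(2N)$. Summation by parts gives
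$$\Big|\int_J\Delta\tilde s\Big|\le\Phi_J\{2A_J+6A_J\log_2(2N)\}\le C\,\Phi_JA_J\log(2N).\tag{9}$$
Also, (8) and the Cauchy–Schwarz inequality give $\sum_J\Phi_JA_J\le C\sqrt I$.

**Step 4: the bound in terms of $k$.** Suppose $k<\infty$. Split $J$ into at most $k$ intervals on which $\Delta$ has one sign. On each interval let $\tilde s$ be the maximum of $s$ if $\Delta\ge0$, and the minimum otherwise. Then $\int_J\Delta s\le\int_J\Delta\tilde s$. Summing (9) over the blocks gives $\langle\Delta,s\rangle\le C\sqrt I\log(2k)$.

**Step 5: the bound in terms of $W/I$.** Fix $\theta\in(0,1]$ and a block with $A_J>0$; the other blocks contribute nothing. Let $v_0$ be its left endpoint. Let $v_{i+1}$ be the first point of $J$ after $v_i$ at which $|s-s(v_i)|>\theta A_J$, stopping when there is none. Set $\tilde s=s(v_i)$ from $v_i$ up to the next such point or the end of $J$. Then $|s-\tilde s|\le\theta A_J$ on $J$.

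If there are $N\ge1$ jumps, the variation bound in Step 3 gives $N\theta\le6\log_2(2N)$. Hence $N\le C\theta^{-2}$. By (9),
$$\Big|\int_J\Delta s\Big|\le C\,\Phi_JA_J\log(2/\theta)+\theta A_J|J|^{1/2}\Big(\int_J\Delta^2\Big)^{1/2}.$$
Summing over the blocks and using (8),
$$|\langle\Delta,s\rangle|\le C\sqrt I\log(2/\theta)+C\theta\sqrt W.$$
Take $\theta=\sqrt{I/W}$, which lies in $(0,1]$ by Lemma B.1. ∎

**Proof of Theorem 5.3.** The lower bound is Proposition 5.1. By (5), it remains to show that
$$\rho(P_0,P_1)\le M:=C\sqrt I\log\big(2\min\{k,W/I\}\big).$$

**Step 1: reduction to finite supports.** Replace $q_0$ and $q_1$ by their averages over $n$ equal cells, and add $n^{-2}\{i-(n+1)/2\}$ to both on cell $i=1,\dots,n$. The new functions are centered, have strictly increasing cell values, and converge to $q_0,q_1$ in $L^2$. Their values of $\rho$, $I$ and $W$ converge to the original ones, by Lemma B.2 and the continuity of projections. Their value of $k$ is at most $2k$, since at most $k-1$ cells contain a change of sign. We may therefore assume that $q_0$ and $q_1$ have this form.

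**Step 2: reduction to infinitesimal effects.** For $t\in[0,1]$, let $P^t$ have quantile function $q_0+t\Delta$. By Lemma B.2, $t\mapsto\rho(P_0,P^t)$ is Lipschitz, and its increment from $t$ to $t+\epsilon$ is at most $\rho(P^t,P^{t+\epsilon})$. So it suffices to prove, for each $t<1$, that
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\rho(P^t,P^{t+\epsilon})\le M.\tag{10}$$

Let $y_1<\dots<y_n$ be the support of $P^t$. We identify vectors in $\mathbb R^n$ with right-continuous step functions on the cells. Call a nonnegative matrix $c=(c_{ij})_{i\ne j}$ a *circulation* if $\sum_jc_{ij}=\sum_jc_{ji}$ for every $i$.

Given a circulation and a small $\epsilon$, pair $y_i$ with $y_j+\epsilon\Delta_j$ with probability $\epsilon c_{ij}/n$ for $i\ne j$, and put the remaining mass on the pairs with $i=j$. This is a coupling of $P^t$ and $P^{t+\epsilon}$. Its pair of conditional mean effects is $\epsilon\{(\Delta,\Delta)+\kappa_c\}+O(\epsilon^2)$, where
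$$\kappa_c=\Big(\big(\textstyle\sum_jc_{ij}(y_j-y_i)\big)_i\,,\ \big(\sum_ic_{ij}(y_j-y_i)\big)_j\Big).$$
The vectors $\kappa_c$ form a polyhedral cone $\mathcal K$. Hence the left side of (10) is at most $\|v^*\|$, where $v^*$ is the point of minimum norm in $(\Delta,\Delta)+\mathcal K$.

**Step 3: duality.** Suppose $v^*\ne0$, and write $v^*/\|v^*\|=(a,b)$. Apply the projection inequality to $(\Delta,\Delta)$ and to $v^*+\kappa_c$. This gives
$$\|v^*\|\le\langle\Delta,a+b\rangle,\qquad\sum_{i\ne j}c_{ij}(y_j-y_i)(a_i+b_j)\ge0\quad\text{for every circulation }c.$$
Put $s=a+b$ and $d=b-a$. Then $\|s\|^2+\|d\|^2=2$ and
$$2(a_i+b_j)=s_i+s_j+d_j-d_i .$$
The circulation $i\to j\to i$ gives $(y_j-y_i)(d_j-d_i)\ge0$, so $d$ is nondecreasing.

For $i<j<l$, use the circulation $i\to j\to l\to i$ and its reverse. Reversal changes the sign of the terms in $s$ and preserves the terms in $d$. Therefore
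$$\begin{aligned}
&\big|(y_j-y_i)(s_i+s_j)+(y_l-y_j)(s_j+s_l)-(y_l-y_i)(s_i+s_l)\big|\\
&\quad\le(y_j-y_i)(d_j-d_i)+(y_l-y_j)(d_l-d_j)+(y_l-y_i)(d_l-d_i)\\
&\quad\le2(y_l-y_i)(d_l-d_i).
\end{aligned}$$
With $\lambda=(y_j-y_i)/(y_l-y_i)$, this reads
$$|s_j-(1-\lambda)s_i-\lambda s_l|\le2(d_l-d_i).$$
This proves (6) for points in three different cells, and (6) is trivial otherwise. Lemma B.3 now gives $\|v^*\|\le\langle\Delta,s\rangle\le M$, which proves (10).

The last statement of the theorem follows from $V_{\rm iso}\ge\min\{p_0,p_1\}\,I$. ∎

### B.3 Proof of Theorem 5.4

Let $n=2^L$, and number the $n$ equal cells of $(0,1)$ by $0,\dots,n-1$. For $1\le m<n$, let $\omega(m)$ be the largest power of two dividing $m$.

**Step 1: the construction.** The Gray code starts from $\gamma_0=0$ and obtains $\gamma_m$ from $\gamma_{m-1}$ by flipping the binary digit of weight $\omega(m)$. Thus $0\le\gamma_m<n$. Put
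$$s_i=\frac{\gamma_i}n,\qquad d_i=\frac{3i}n,\qquad a=\frac{s-d}2,\qquad b=\frac{s+d}2 .$$
Let $\Lambda(u)=\min\{u,1-u\}$. Let $\Phi$ be continuous and linear on each cell, with $\Phi(0)=\Phi(1)=0$ and
$$\Phi(m/n)=-\operatorname{sign}(s_m-s_{m-1})\,\Lambda(m/n).$$
Set $\Delta=\Phi'$, so that $|\Delta_i|\le n$. Choose centered points $y_0<\dots<y_{n-1}$ with gaps
$$g_m=y_m-y_{m-1}=4n^2\,\omega(m)^{2L}.$$
Let $P_0$ be uniform on the points $y_i$, and $P_1$ uniform on the points $y_i+\Delta_i$. Since $g_m>2n$, the latter points are increasing, and $q_1-q_0=\Delta$.

**Step 2: the values of $I$, $W$ and $k$.** For every step function $f$ on the cells,
$$\langle\Delta,f\rangle=-\sum_m\Phi(m/n)(f_m-f_{m-1}).\tag{11}$$
If $f$ is monotone, it follows that $|\langle\Delta,f\rangle|\le|\langle\Lambda',f\rangle|\le\|f\|$. Taking $f=\eta_x$ gives $I_x\le1$. One of the two functions $f=\pm\operatorname{sign}(u-1/2)$ has $\langle\Delta,f\rangle=1$, so $I\ge1$ by (4). Hence
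$$1\le I\le2,\qquad W\le n^2,\qquad k\le n .$$

**Step 3: $\langle\Delta,s\rangle\ge L/8$.** By (11),
$$\langle\Delta,s\rangle=\sum_m\Lambda(m/n)\,\frac{\omega(m)}n.$$
For each $\ell=0,\dots,L-1$, the points $m/n$ with $\omega(m)=2^\ell$ are the midpoints of a partition of $(0,1)$ into intervals of length $2^{\ell+1}/n$. Since $\Lambda$ is concave, they contribute at least $\frac12\int_0^1\Lambda=\frac18$.

**Step 4: a pointwise inequality.** Define
$$\varphi_j=\frac12\sum_{m\le j}g_m(s_{m-1}+s_m),\qquad T_{ij}=(y_j-y_i)(s_i+s_j)-2(\varphi_j-\varphi_i).$$
Then $T_{ji}=-T_{ij}$, and for $i<j$,
$$T_{ij}=\sum_{i<m\le j}g_m\,(s_i+s_j-s_{m-1}-s_m).$$
Let $m^*$ be the unique integer in $(i,j]$ with the largest value of $\omega$. Every other $m\in(i,j]$ satisfies $\omega(m)=\omega(|m-m^*|)\le|m-m^*|$. So between $m^*$ and $j$, only digits of weight at most $j-m^*$ are flipped. Between $i$ and $m^*-1$, only digits of weight at most $m^*-1-i$ are flipped. Therefore
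$$|s_j-s_{m^*}|+|s_i-s_{m^*-1}|\le\frac{2(j-i-1)}n .$$
Each of the other gaps is at most $g_{m^*}/n^2$, so they sum to at most $g_{m^*}/n$. Their coefficients in $T_{ij}$ are at most $2$ in absolute value. Hence
$$|T_{ij}|\le\frac{2(j-i)}n\,g_{m^*}\le\frac2n(j-i)(y_j-y_i).$$
For all $i\ne j$, in either order, it follows that
$$(y_j-y_i)(a_i+b_j)-(\varphi_j-\varphi_i)=\frac12\Big\{T_{ij}+\frac3n(j-i)(y_j-y_i)\Big\}\ge\frac{|y_j-y_i|}{2n}\ge2n .$$
Since $|\Delta_j(a_i-a_j)|\le2n$, we conclude that
$$(y_j+\Delta_j-y_i)(a_i+b_j)\ \ge\ \varphi_j-\varphi_i+\Delta_js_j .\tag{12}$$
This also holds, with equality, when $i=j$.

**Step 5: conclusion.** Under any coupling $\pi$, write $Y_0=y_i$ and $Y_1=y_j+\Delta_j$, where the random indices $i$ and $j$ are both uniform. Take expectations in (12). The terms in $\varphi$ cancel, and
$$\langle e_0^\pi,a\rangle+\langle e_1^\pi,b\rangle\ge\langle\Delta,s\rangle\ge L/8 .$$
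We have $\|a\|^2+\|b\|^2=(\|s\|^2+\|d\|^2)/2\le5$. The Cauchy–Schwarz inequality gives $\rho^2\ge L^2/320\ge IL^2/640$, and (5) completes the proof. ∎
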